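# A SHORT PROOF OF POLYNOMIAL COMPLEXITY AND SUPERLINEAR CONVERGENCE FOR A CLASS OF PREDICTOR-CORRECTOR ALGORITHMS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence results of Ji, Potra and Sheng for infeasible-start predictor-corrector algorithms that use commutative Monteiro-Zhang directions with a bounded condition parameter $\kappa$. In suitable coordinates the Newton equation is entrywise, and its coefficients are weighted means of the eigenvalues of $XS$. One inequality then controls the corrector step, the global rate and the local rate. If the problem has a solution, the algorithms converge linearly. They need $O(\sqrt{\kappa n}\,\ln(\epsilon_0/\epsilon))$ iterations from a feasible start near the central path, and $O(\sqrt\kappa\,n\ln(\epsilon_0/\epsilon))$ iterations from a sufficiently large multiple of the identity. They converge superlinearly if a strictly complementary solution exists and $X^kS^k/\sqrt{X^k\bullet S^k}\to0$.

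## 1. Introduction.

We study the semidefinite program

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}\tag{1.1}$$

together with its dual

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{1.2}$$

All matrices here are symmetric of order $n$, and $A_1,\dots,A_m$ are linearly independent, as uniqueness of the Newton direction requires.

Kojima, Shida and Shindoh [2] and Potra and Sheng [10] extended the Mizuno-Todd-Ye method [5] to these problems, allowing infeasible starting points. Potra and Sheng [11] proved superlinear convergence under two hypotheses:

- **H1** There is a primal-dual solution with $X^*+S^*\succ0$.
- **H2** The iterates satisfy $X^kS^k/\sqrt{X^k\bullet S^k}\to0$.

Ji, Potra and Sheng [1] carried the global and local results over to the commutative class of directions of Monteiro and Zhang [9], assuming a bound $\kappa$ on a condition number of the scaling. Their proof factors the scaling matrix in two ways and follows each factorization through a chain of norm estimates. It imports boundedness and block estimates from [10], and it refers to [11] for the proof under H1 and H2.

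In related work, Monteiro [8] obtained complexity bounds for feasible methods that hold for every scaling, with different neighborhood constants and no $\kappa$. Sim [13] treated the Nesterov-Todd direction for semidefinite complementarity problems. Luo, Sturm and Zhang [4] obtained superlinear convergence by shrinking the neighborhood. Mohammad-Nezhad, Sampourmahani and Terlaky [6] recently obtained it without H1, for a feasible higher-order method under a regularity condition.

We prove all the convergence theorems of [1], including the one quoted there from [11], using only elementary linear algebra. The main point is formula (2.5) below. After scaling, the operator in the Newton equation multiplies each entry by a weighted mean of two eigenvalues of $XS/\tau$, where $\tau$ is the path parameter. The scaling matrix determines only the weights, so the means are close to $1$ whatever the scaling is. The resulting inequality (2.6) is applied once in each of Sections 3, 4 and 5. It also replaces the factor $\kappa$ in the iteration bounds of [1] by $\sqrt\kappa$.

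Several ingredients are borrowed.

- Simultaneous diagonalization is standard for the commutative class [9, 14].
- Inequality (2.6) is a variant of estimates of Monteiro [7, 8], and inequality (3.6) is a form of [7, Lemma 3.3].
- The orthogonality identity and the shifted direction in Section 4 are the usual tools for infeasible methods [10, 15].
- The quantity $\eta$ and the affine set $\mathcal M$ in Section 5 come from [10].
- Block estimates and block rescalings of the kind used there appear in [3, 4, 12], and Lu and Monteiro [3] prove a closely related error bound.

**Notation.** We write $Y\bullet Z=\operatorname{Tr}(Y^TZ)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|(Y,Z)\|_F^2=\|Y\|_F^2+\|Z\|_F^2$. The spectral condition number is denoted by $\operatorname{cond}$.

## 2. The unified direction.

The residues of a triple $(X,y,S)$, with $X$ and $S$ symmetric, are

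$$R_i=b_i-A_i\bullet X,\qquad R_d=C-\sum_iy_iA_i-S.$$

Let $\mathcal A$ be the affine set on which they all vanish. The solution set $\mathcal F^*$ consists of the triples in $\mathcal A$ with $X,S\succeq0$ and $XS=0$. We will repeatedly use the fact that

$$A_i\bullet Y=0\ \text{ for all } i,\quad Z\in\operatorname{span}\{A_i\}\qquad\Longrightarrow\qquad Y\bullet Z=0.\tag{2.1}$$

For $\tau>0$ and $0<\gamma\le\frac12$, define the neighborhood

$$\mathcal N(\gamma,\tau)=\{(X,S):\ X,S\succ0,\ \operatorname{Tr}[(XS-\tau I)^2]\le\gamma^2\tau^2\}.$$

The trace in this definition equals $\|X^{1/2}SX^{1/2}-\tau I\|_F^2$.

An invertible matrix $P$ is *permissible* at $(X,S)$ if $PXSP^{-1}$ is symmetric. Let $H_P(Z)$ be the symmetric part of $PZP^{-1}$. For $\xi\in\{0,1\}$, the search direction $(U,w,V)$, with $U$ and $V$ symmetric, solves

$$H_P(US+XV)=\xi\tau I-H_P(XS),\tag{2.2}$$

$$A_i\bullet U=(1-\xi)R_i\quad(i=1,\dots,m),\qquad\sum_iw_iA_i+V=(1-\xi)R_d.\tag{2.3}$$

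We put

$$\delta=\frac1\tau\|PUVP^{-1}\|_F,\qquad\kappa_x=\operatorname{cond}(PXP^T),\qquad\kappa_s=\operatorname{cond}(P^{-T}SP^{-1}).$$

The last two numbers equal the condition numbers of $X^{1/2}P^TPX^{1/2}$ and $S^{-1/2}P^TPS^{-1/2}$, which are used in [1].

We now choose coordinates. Let $(X,S)\in\mathcal N(\gamma,\tau)$ and let $P$ be permissible. The symmetric matrices $PXP^T$ and $P^{-T}SP^{-1}$ have a symmetric product, so they commute. Multiplying $P$ on the left by an orthogonal matrix changes neither the direction nor $\delta,\kappa_x,\kappa_s$. We may therefore assume that both matrices are diagonal. Set

$$D=PXP^T=\operatorname{diag}(d_i),\qquad G=D^{-1/2}P.$$

Call $GYG^T$ the *primal image* of $Y$, and $G^{-T}ZG^{-1}/\tau$ the *dual image* of $Z$. The product of the two images is $GYZG^{-1}/\tau$, so the relations $Y\bullet Z=0$ and $YZ=0$ pass to images.

The primal image of $X$ is $I$. The dual image of $S$ is a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)$ with $\|\Lambda-I\|_F\le\gamma$. We write $u$ for the primal image of $U$ and $v$ for the dual image of $V$.

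For any square matrix $z$, define the symmetric matrix $\Pi(z)$ by

$$\Pi(z)_{ij}=\frac{d_iz_{ij}+d_jz_{ji}}{d_i+d_j}.\tag{2.4}$$

The linear map $\Pi$ fixes symmetric matrices. Since $\Pi(z)_{ij}^2\le z_{ij}^2+z_{ji}^2$, it satisfies $\|\Pi(z)\|_F\le\sqrt2\,\|z\|_F$. For symmetric $g$,

$$\Pi(g\Lambda)_{ij}=m_{ij}\,g_{ij},\qquad m_{ij}=\frac{d_i\lambda_j+d_j\lambda_i}{d_i+d_j}\in[1-\gamma,\,1+\gamma].\tag{2.5}$$

**LEMMA 2.1.** *In this setting the following statements hold.*

*(a) If $g,h$ are symmetric and $g\bullet h=0$, then*

$$\|(g,h)\|_F\le\frac{\|\Pi(g\Lambda+h)\|_F}{1-\gamma}.\tag{2.6}$$

*(b) Equation (2.2) is equivalent to $\Pi(u\Lambda+v)=\xi I-\Lambda$, and the system (2.2)–(2.3) has a unique solution.*

*(c) $\delta\le\sqrt{\kappa_x}\,\|uv\|_F$ and $\kappa_x\le3\kappa_s$.*

*Proof.* By orthogonality and (2.5),

$$\|(g,h)\|_F=\|g+h\|_F\le\|\Pi(g\Lambda+h)\|_F+\gamma\|g\|_F,$$

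which gives (a).

For any $Z$, put $z=GZG^{-1}$. Then $PZP^{-1}=D^{1/2}zD^{-1/2}$, and hence

$$H_P(Z)_{ij}=\frac{d_i+d_j}{2\sqrt{d_id_j}}\,\Pi(z)_{ij}.$$

Thus $H_P(Z)=0$ if and only if $\Pi(z)=0$. Taking $Z=US+XV+XS-\xi\tau I$ gives the equivalence in (b). If all right-hand sides in (2.2)–(2.3) are replaced by zero, then (2.1) and (a) force $U=V=0$, and so $w=0$. The system is square, so it is uniquely solvable.

Finally, $\delta=\|D^{1/2}uvD^{-1/2}\|_F$ and $D=\tau\Lambda(P^{-T}SP^{-1})^{-1}$, with $\operatorname{cond}\Lambda\le3$. This proves (c). □

## 3. A class of predictor-corrector algorithms.

As in [1], the scaling may be chosen anew for each direction, provided that it is permissible and that $\min\{\kappa_x,\kappa_s\}\le\kappa$ for a fixed constant $\kappa\ge1$. Fix $\alpha,\beta$ and $\omega>0$ such that

$$\frac{\sqrt\kappa\,\beta^2}{2(1-\beta)^2}\le\alpha<\beta\le\frac12,\qquad\beta-\alpha\ge\frac{\omega}{\sqrt\kappa}.\tag{3.1}$$

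One choice is $\alpha=0.25/\sqrt\kappa$, $\beta=0.41/\sqrt\kappa$, $\omega=0.16$. The conditions of [1, (3.2)] have the smaller number $1-\sqrt\kappa\beta>\beta$ in place of $1-\beta$, so they imply (3.1).

Along a direction, write $X(\theta)=X+\theta U$, $S(\theta)=S+\theta V$, and

$$\tau(\theta)=(1-\theta+\xi\theta)\tau,\qquad f(\theta)=\operatorname{Tr}\big[(X(\theta)S(\theta)-\tau(\theta)I)^2\big].$$

For $\xi=0$, let $\check\theta$ be the largest $t\in[0,1]$ such that $f(\theta)\le\beta^2\tau(\theta)^2$ on $[0,t]$. Let $\hat\theta\in(0,1]$ be the positive root of

$$\delta\theta^2=(\beta-\alpha)(1-\theta).\tag{3.2}$$

Since $\hat\theta\le1$ and $(1-\hat\theta)^2\le1-\hat\theta$, equation (3.2) gives

$$1-\hat\theta\le\frac{\delta}{\beta-\alpha},\qquad\frac1{\hat\theta}\le1+\sqrt{\frac{\delta}{\beta-\alpha}}.\tag{3.3}$$

**ALGORITHM 3.1** ([1]). *Choose $\epsilon\ge0$ and $(X^0,y^0,S^0)$ with $(X^0,S^0)\in\mathcal N(\alpha,\tau^0)$, where $\tau^0=X^0\bullet S^0/n$. For $k=0,1,\dots$, perform the following steps.*

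1. *Stop if $\max\{X^k\bullet S^k,\|R_d^k\|,|R_1^k|,\dots,|R_m^k|\}\le\epsilon$.*
2. *(Predictor.) Solve (2.2)–(2.3) at $(X^k,y^k,S^k)$ with $\xi=0$ and $\tau=\tau^k$. Take a step of any length $\bar\theta^k\in[\hat\theta,\check\theta]$ to a point $(\bar X,\bar y,\bar S)$. Put $\tau^{k+1}=(1-\bar\theta^k)\tau^k$. Stop if $\bar\theta^k=1$.*
3. *(Corrector.) Solve (2.2)–(2.3) at $(\bar X,\bar y,\bar S)$ with $\xi=1$ and $\tau=\tau^{k+1}$. A unit step gives $(X^{k+1},y^{k+1},S^{k+1})$.*

One lemma serves for both steps.

**LEMMA 3.2.** *Let $(X,S)\in\mathcal N(\gamma,\tau)$, let $P$ be permissible, and let $U,V$ satisfy (2.2). Then*

$$f(\theta)\le\big[(1-\theta)\gamma+\theta^2\delta\big]^2\tau^2\qquad(0\le\theta\le1).\tag{3.4}$$

*Moreover, if $f(\theta)<\tau(\theta)^2$ on $[0,t]$, then $X(t),S(t)\succ0$.*

*Proof.* Equation (2.2) gives

$$H_P\big(X(\theta)S(\theta)-\tau(\theta)I\big)=(1-\theta)(PXSP^{-1}-\tau I)+\theta^2H_P(UV).\tag{3.5}$$

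The right side has Frobenius norm at most $[(1-\theta)\gamma+\theta^2\delta]\tau$. Splitting $PZP^{-1}$ into its symmetric and skew parts shows that, for every real $Z$,

$$\operatorname{Tr}(Z^2)=\|H_P(Z)\|_F^2-\|PZP^{-1}-H_P(Z)\|_F^2\le\|H_P(Z)\|_F^2.\tag{3.6}$$

This proves (3.4).

At the first $\theta$ where $X(\theta)$ or $S(\theta)$ is singular, both are positive semidefinite. Their product then has real eigenvalues, one of which is zero. Hence $f(\theta)\ge\tau(\theta)^2$, which proves the second assertion. □

The following theorem contains [1, Theorem 3.6].

**THEOREM 3.3.** *Algorithm 3.1 is well defined. If $\bar\theta^k=1$, then $(\bar X,\bar y,\bar S)\in\mathcal F^*$. With $\psi^k=\tau^k/\tau^0=\prod_{j<k}(1-\bar\theta^j)$, every iterate satisfies*

$$(X^k,S^k)\in\mathcal N(\alpha,\tau^k),\qquad X^k\bullet S^k=n\tau^k,\qquad R_i^k=\psi^kR_i^0,\qquad R_d^k=\psi^kR_d^0.\tag{3.7}$$

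*Proof.* The relations hold for $k=0$. Assume them for $k$. By (2.3), the predictor multiplies the residues by $1-\bar\theta^k$, and the corrector leaves them unchanged.

For the predictor, (3.2) gives $(1-\theta)\alpha+\theta^2\delta\le(1-\theta)\beta$ on $[0,\hat\theta]$. Hence $\hat\theta\le\check\theta$ by (3.4). If $\bar\theta^k<1$, Lemma 3.2 gives $(\bar X,\bar S)\in\mathcal N(\beta,\tau^{k+1})$. If $\bar\theta^k=1$, it gives $\bar X,\bar S\succeq0$ by continuity. In that case $f(1)\le0$ forces $\bar X\bar S=0$, so the point is in $\mathcal F^*$.

For the corrector, $U\bullet V=0$ by (2.1). We estimate $\delta$ using only this fact and (2.2). Exchanging $(X,U,P)$ with $(S,V,P^{-T})$ preserves both relations, as well as $\delta$ and the neighborhood, and it exchanges $\kappa_x$ with $\kappa_s$. We may therefore assume $\kappa_x\le\kappa$. Lemma 2.1 and (3.1) now give

$$\|(u,v)\|_F\le\frac{\|I-\Lambda\|_F}{1-\beta}\le\frac\beta{1-\beta},\qquad\delta\le\frac{\sqrt\kappa}2\|(u,v)\|_F^2\le\alpha.$$

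Since $(1-\theta)\beta+\theta^2\alpha<1$ on $[0,1]$, Lemma 3.2 shows that $(X^{k+1},S^{k+1})\in\mathcal N(\alpha,\tau^{k+1})$. Taking traces in (3.5) at $\theta=1$ gives $X^{k+1}\bullet S^{k+1}=n\tau^{k+1}$. □

## 4. Global convergence and iteration complexity.

From now on we assume $\mathcal F^*\ne\emptyset$. We usually omit the index $k$, and $U,V,u,v,\delta$ refer to the predictor.

Fix $(X^*,y^*,S^*)\in\mathcal F^*$ and $(\tilde X,\tilde y,\tilde S)\in\mathcal A$. Put

$$\zeta=\frac{X^0\bullet S^*+X^*\bullet S^0}{X^0\bullet S^0},$$

and choose $\nu\ge0$ such that

$$-\nu X^0\preceq X^0-\tilde X\preceq\nu X^0,\qquad-\nu S^0\preceq S^0-\tilde S\preceq\nu S^0.$$

By (3.7) and (2.1), every $(X',y',S')\in\mathcal A$ satisfies

$$\big(X-\psi X^0-(1-\psi)X'\big)\bullet\big(S-\psi S^0-(1-\psi)S'\big)=0.\tag{4.1}$$

Expanding this identity for $(X',S')=(X^*,S^*)$ gives

$$\begin{aligned}&\psi(X\bullet S^0+X^0\bullet S)+(1-\psi)(X\bullet S^*+X^*\bullet S)\\&\qquad=\big(1+\psi+(1-\psi)\zeta\big)n\tau\le(2+\zeta)n\tau.\end{aligned}\tag{4.2}$$

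All terms on the left are nonnegative.

**LEMMA 4.1.** *At every iteration, $\|(u,v)\|_F\le L:=3\sqrt n+8(2+\zeta)\nu n$.*

*Proof.* Let $p$ be the primal image of $\psi(X^0-\tilde X)$, and $q$ the dual image of $\psi(S^0-\tilde S)$. By (2.3), (3.7) and (2.1), the matrices $g=u+p$ and $h=v+q$ are orthogonal. By Lemma 2.1(b),

$$\Pi(g\Lambda+h)=-\Lambda+\Pi(p\Lambda)+q.$$

Since $\alpha\le\frac12$, (2.5) and (2.6) yield

$$\|(u,v)\|_F\le\|(g,h)\|_F+\|p\|_F+\|q\|_F\le3\sqrt n+4\|p\|_F+3\|q\|_F.$$

If $-W\preceq Z\preceq W$, then $\|Z\|_F\le\operatorname{Tr}W$, as one sees in an eigenbasis of $Z$. Using this and $\Lambda\succeq\frac12I$, we get

$$\|p\|_F\le\nu\psi\operatorname{Tr}(GX^0G^T)\le\frac{2\nu\psi}\tau\,X^0\bullet S,$$

$$\|q\|_F\le\frac{\nu\psi}\tau\operatorname{Tr}(G^{-T}S^0G^{-1})=\frac{\nu\psi}\tau\,X\bullet S^0.$$

Now apply (4.2). □

Let $\epsilon_0=\max\{X^0\bullet S^0,\|R_d^0\|,|R_1^0|,\dots,|R_m^0|\}$. The next two statements contain Theorems 4.6, 4.7, 4.9 and Corollaries 4.8, 4.10 of [1].

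**THEOREM 4.2.** *Suppose $\mathcal F^*\neq\emptyset$, and put $K=1+L\sqrt{\kappa/\omega}$. Then $\bar\theta^k\ge1/K$ for all $k$, so the gap and the residues decrease at a linear rate. For $0<\epsilon<\epsilon_0$, the algorithm stops within $\lceil K\ln(\epsilon_0/\epsilon)\rceil$ iterations. The iterates are bounded, and if there are infinitely many, all their accumulation points lie in $\mathcal F^*$.*

*Proof.* Lemmas 2.1(c) and 4.1 give $\delta\le\sqrt{3\kappa}\,L^2/2\le\sqrt\kappa\,L^2$. Hence $\bar\theta^k\ge1/K$ by (3.1) and (3.3). By (3.7), the quantity in the stopping test equals $\psi^k\epsilon_0\le e^{-k/K}\epsilon_0$.

Inequality (4.2) gives $X\bullet S^0+X^0\bullet S\le(2+\zeta)n\tau^0$, so $X$ and $S$ are bounded. So is $y$, because the $A_i$ are independent. The last assertion follows by taking limits in (3.7). □

**COROLLARY 4.3.** *Regard $\omega$ and $\gamma^*$ as constants, and let $0<\epsilon<\epsilon_0$.*

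*(i) If $\mathcal F^*\ne\emptyset$ and $(2+\zeta)\nu\le\gamma^*/\sqrt n$, the algorithm stops within $O(\sqrt{\kappa n}\,\ln(\epsilon_0/\epsilon))$ iterations. This applies in particular to a feasible start.*

*(ii) If $X^0=S^0=\rho I$ and some solution has $\|X^*\|,\|S^*\|\le\rho$, then*

$$\bar\theta^k\ge\theta_*:=\frac1{1+27n\sqrt{\kappa/\omega}}$$

*for all $k$, and the algorithm stops within $O(\sqrt\kappa\,n\ln(\epsilon_0/\epsilon))$ iterations.*

*(iii) Let $X^0=S^0=\rho I$ with any $\rho>0$, let $0<t<\theta_*$, and allow $\mathcal F^*$ to be empty. Within $\lceil t^{-1}\ln(\epsilon_0/\epsilon)\rceil$ iterations, the algorithm either stops or takes a step $\bar\theta^k\le t$. In the second case no solution has $\|X^*\|,\|S^*\|\le\rho$.*

*Proof.* In (i), $L\le(3+8\gamma^*)\sqrt n$. For a feasible start, take $(\tilde X,\tilde y,\tilde S)=(X^0,y^0,S^0)$ and $\nu=0$.

In (ii), take $(\tilde X,\tilde y,\tilde S)=(X^*,y^*,S^*)$ and $\nu=1$. Since $X^*S^*=0$, we have $X^*+S^*\preceq\rho I$. Thus $\zeta\le1$ and $L\le27n$.

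In (iii), $\psi^k\le e^{-tk}$ as long as all steps exceed $t$, and a step of length at most $t$ is incompatible with the hypothesis of (ii). □

The hypothesis of [1, Theorem 4.7] implies that of (i), because the Frobenius norm dominates the spectral norm. The threshold $1/(1+95\kappa n/\sqrt\omega)$ of [1] is smaller than $\theta_*$, so it is an admissible $t$ in (iii).

## 5. Local convergence.

Let $\epsilon=0$, and suppose the algorithm generates infinitely many iterates. Constants implied by $O(\cdot)$ do not depend on $k$. Recall that $\tau^k$ is exactly the normalized gap $X^k\bullet S^k/n$.

For any $(X',y',S')\in\mathcal A$ with $X'S'=0$, define

$$\eta=\frac1\tau\big\|X^{-1/2}(X-X')(S-S')X^{1/2}\big\|_F.\tag{5.1}$$

The triple may depend on $k$, and it need not be semidefinite or bounded. The particular triples used in [1, Theorem 5.1] are of this kind, so the next result contains that theorem.

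**THEOREM 5.1.** *If $\mathcal F^*\ne\emptyset$, then $\tau^{k+1}=O(\eta_k\tau^k)$ for any choice of such triples. Hence the gap converges superlinearly if $\eta_k\to0$, and with Q-order at least $1+\sigma$ if $\eta_k=O((\tau^k)^\sigma)$ for some $\sigma>0$.*

*Proof.* Let $p$ be the primal image of $X-X'$, and $q$ the dual image of $S-S'$. Since $GX^{1/2}$ is orthogonal, $\|pq\|_F=\eta$. The relation $X'S'=0$ becomes $(I-p)(\Lambda-q)=0$, that is,

$$p\Lambda+q-\Lambda=pq.$$

By (2.3) and (2.1), $g=u+p$ and $h=v+q$ are orthogonal. By Lemma 2.1(b), $\Pi(g\Lambda+h)=\Pi(pq)$. So (2.6) gives $\|(g,h)\|_F\le2\sqrt2\,\eta$.

Expanding $pq=(g-u)(h-v)$ and using Lemma 4.1, we obtain

$$\|uv\|_F=\|pq-gh+gv+uh\|_F\le\eta+4\eta^2+3L\eta.$$

By Lemma 2.1(c) and (3.3), $\tau^{k+1}/\tau^k=1-\bar\theta^k=O(\eta+\eta^2)$. This ratio is at most $1$, so it is $O(\eta)$. □

It remains to find triples that make $\eta$ small.

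**LEMMA 5.2.** *Under H1, the triples can be chosen so that $\eta=O(\|XS\|/\sqrt\tau)$.*

*Proof.* Take $(X^*,y^*,S^*)$ as in H1. After an orthogonal change of basis,

$$X^*=\operatorname{diag}(X_{11}^*,0),\qquad S^*=\operatorname{diag}(0,S^*_{22}),\qquad X_{11}^*\succ0,\quad S_{22}^*\succ0.$$

Partition all matrices in the same way, allowing empty blocks. For $k\ge1$ we have $1-\psi\ge\bar\theta^0>0$. So (4.2) gives $X_{22}=O(\tau)$ and $S_{11}=O(\tau)$.

*Step 1: rescaling.* Put $T=\operatorname{diag}(I,\tau^{-1/2}I)$ and

$$\hat X=TXT=\begin{pmatrix}X_{11}&X_{12}/\sqrt\tau\\X_{21}/\sqrt\tau&X_{22}/\tau\end{pmatrix},\qquad\hat S=\frac{T^{-1}ST^{-1}}\tau=\begin{pmatrix}S_{11}/\tau&S_{12}/\sqrt\tau\\S_{21}/\sqrt\tau&S_{22}\end{pmatrix}.$$

These matrices are positive definite with bounded diagonal blocks, so they are bounded. The eigenvalues of $\hat X\hat S$ are at least $\frac12$, so $\hat X^{-1}\preceq2\hat S$ and $\hat S^{-1}\preceq2\hat X$. Consequently $\hat X$, $X_{11}$, $S_{22}$ and their inverses are bounded, and

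$$r:=\tau+\|X_{12}\|_F+\|S_{12}\|_F=O(\sqrt\tau).$$

*Step 2: the bound $\eta=O(r/\sqrt\tau)$.* Let $\mathcal M$ consist of the triples in $\mathcal A$ for which $X'_{12}$, $X'_{22}$, $S'_{11}$ and $S'_{12}$ vanish. Each of them has $X'S'=0$. The set $\mathcal M$ is defined by a fixed linear system, which is consistent because the starred triple solves it. The iterate violates this system by $O(r)$. Hence some triple in $\mathcal M$ satisfies

$$E:=X-X'=O(r),\qquad F:=S-S'=O(r).$$

Reading off the blocks, we find

$$TET=\operatorname{diag}(0,X_{22}/\tau)+O(r/\sqrt\tau),$$

$$T^{-1}FT^{-1}/\tau=\operatorname{diag}(S_{11}/\tau,0)+O(r/\sqrt\tau).$$

All four terms on the right are bounded, and the two block diagonal terms have product zero. Thus $TEFT^{-1}/\tau=O(r/\sqrt\tau)$. Since $\hat X^{-1/2}TX^{1/2}$ is orthogonal,

$$\eta=\big\|\hat X^{-1/2}\,(TEFT^{-1}/\tau)\,\hat X^{1/2}\big\|_F=O(r/\sqrt\tau).$$

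*Step 3: the bound $r=O(\|XS\|)$.* For the chosen triple, (4.1) reads

$$\big(E-\psi(X^0-X')\big)\bullet\big(F-\psi(S^0-S')\big)=0.$$

As $X',S'$ are bounded and $\tau\le r$, it follows that $E\bullet F=O(\tau r)$. On the other hand,

$$E\bullet F=E_{11}\bullet S_{11}+2X_{12}\bullet S_{12}+X_{22}\bullet F_{22}.$$

Therefore $X_{12}\bullet S_{12}=O(\tau r)$. Now $(XS)_{12}=X_{11}S_{12}+X_{12}S_{22}$, so

$$\begin{aligned}\big\|X_{11}^{-1/2}(XS)_{12}S_{22}^{-1/2}\big\|_F^2={}&\big\|X_{11}^{1/2}S_{12}S_{22}^{-1/2}\big\|_F^2+\big\|X_{11}^{-1/2}X_{12}S_{22}^{1/2}\big\|_F^2\\&+2X_{12}\bullet S_{12}.\end{aligned}$$

By Step 1, this identity gives $r^2=O(\|XS\|^2+\tau r)$. Finally $\tau\le\|XS\|$, because $\tau$ is the mean eigenvalue of $XS$. Hence $r=O(\|XS\|)$. □

Theorem 5.1 and Lemma 5.2 together give the following result, which contains [1, Theorem 5.2].

**THEOREM 5.3.** *Under H1,*

$$\tau^{k+1}=O\big(\sqrt{\tau^k}\,\|X^kS^k\|\big).$$

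*If H2 also holds, the gap converges superlinearly. If H1 holds and $X^kS^k=O((\tau^k)^{1/2+\sigma})$ for some $\sigma>0$, the Q-order is at least $1+\min\{\sigma,\frac12\}$.*

## 6. Further remarks.

Inequality (2.6) takes the place of the factorizations and direction estimates in [1, Lemmas 2.1, 2.2, 3.3 and Corollary 3.4]. Lemma 4.1 takes the place of [1, Lemmas 4.4, 4.5] and of the separate calculation for the start $\rho I$. The same lemma bounds $u$ and $v$ in Theorem 5.1, so that theorem needs neither strict complementarity nor the block estimates for $X^{\pm1/2}$ and $S^{\pm1/2}$ from [10]. Lemma 5.2 supplies the argument for which [1] cites [11].

The bounds on the scaled directions do not involve $\kappa$. This constant enters only through the parameters (3.1) and through Lemma 2.1(c), because the algorithm measures $UV$ in the coordinates given by $P$. As in [1], H2 is a hypothesis on the iterates, and we do not claim that the algorithm enforces it.

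## REFERENCES

[1] J. JI, F. A. POTRA, AND R. SHENG, *On a general class of interior-point algorithms for semidefinite programming with polynomial complexity and superlinear convergence*, Methods Appl. Anal., 6 (1999), pp. 549–570.

[2] M. KOJIMA, M. SHIDA, AND S. SHINDOH, *Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs*, Math. Programming, 80 (1998), pp. 129–160.

[3] Z. LU AND R. D. C. MONTEIRO, *Error bounds and limiting behavior of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$*, SIAM J. Optim., 15 (2004), pp. 348–374.

[4] Z.-Q. LUO, J. F. STURM, AND S. ZHANG, *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 59–81.

[5] S. MIZUNO, M. J. TODD, AND Y. YE, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res., 18 (1993), pp. 964–981.

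[6] A. MOHAMMAD-NEZHAD, P. SAMPOURMAHANI, AND T. TERLAKY, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[7] R. D. C. MONTEIRO, *Primal-dual path-following algorithms for semidefinite programming*, SIAM J. Optim., 7 (1997), pp. 663–678.

[8] R. D. C. MONTEIRO, *Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions*, SIAM J. Optim., 8 (1998), pp. 797–812.

[9] R. D. C. MONTEIRO AND Y. ZHANG, *A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming*, Math. Programming, 81 (1998), pp. 281–299.

[10] F. A. POTRA AND R. SHENG, *A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 1007–1028.

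[11] F. A. POTRA AND R. SHENG, *Superlinear convergence of interior-point algorithms for semidefinite programming*, J. Optim. Theory Appl., 99 (1998), pp. 103–119.

[12] M. PREISS AND J. STOER, *Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems*, Math. Programming, 99 (2004), pp. 499–520.

[13] C.-K. SIM, *Interior point method on semi-definite linear complementarity problems using the Nesterov-Todd (NT) search direction: polynomial complexity and local convergence*, Comput. Optim. Appl., 74 (2019), pp. 583–621.

[14] M. J. TODD, K. C. TOH, AND R. H. TÜTÜNCÜ, *On the Nesterov-Todd direction in semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 769–796.

[15] Y. ZHANG, *On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 365–386.
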